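# RIDGE APPROXIMATION OF ANGULARLY SMOOTH FUNCTIONS VIA WIRTINGER'S INEQUALITY

Claude

*Autonomous unpublished manuscript*

Donoho and Johnstone (1989) proved that, under Gaussian measure in the plane, angular smoothness improves the rate at which a function can be approximated by sums of ridge functions. Their argument solves the least-squares problem exactly and then estimates the solution. We give a short, self-contained proof that never computes the best approximation. In each degree, the inner product of the residual with a rotating ridge polynomial vanishes at every direction used in the fit. Wirtinger's inequality then shows that the residual has little energy at low angular frequencies, and the Cauchy–Schwarz inequality finishes the proof. The argument also removes the logarithm from the endpoint rate and does not need the directions to be equally spaced.

*AMS subject classifications.* Primary 41A25; secondary 41A30, 42C10, 62G08.

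*Key words and phrases.* Projection pursuit regression, ridge functions, angular smoothness, Hermite polynomials, Wirtinger's inequality.

## 1. Introduction

Projection pursuit regression [Friedman and Stuetzle (1981)] fits a surface by a sum of ridge functions. In two variables such a sum has the form

$$\sum_{j=0}^{n-1} g_j(x\cos\alpha_j+y\sin\alpha_j). \tag{1.1}$$

For which surfaces is this more economical than an ordinary polynomial fit? Donoho and Johnstone (1989), cited below as DJ, gave an answer in $L^2(\Phi_2)$, where $\Phi_2$ is standard Gaussian measure on $\mathbb R^2$. Ridge sums gain on functions that vary slowly with the polar angle $\theta$.

To state their result, take $\alpha_j=j\pi/n$. Let $R_{n,m}$ be orthogonal projection onto the sums (1.1) in which each $g_j$ is a polynomial of degree at most $m$, and measure complexity by $N=nm$. For an integer $p\ge1$ and $p/2\le q\le p$, let $\tilde{\mathscr A}_{pq}$ be the class of functions with

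$$\|f\|\le B_0,\qquad \sum_{j=0}^p\binom pj\|D_x^jD_y^{p-j}f\|^2\le B_1,\qquad \|D_\theta^qf\|\le B_2 .$$

Derivatives are weak, and $D_\theta=xD_y-yD_x$. Put $d(q)=1+p/(2q)$. The main theorem of DJ (their Theorem 6.1) provides degrees $m=m(n)$ for which

$$\sup_{\tilde{\mathscr A}_{pq}}\|f-R_{n,m}f\|^2\le C\begin{cases}N^{-p/d(q)}, & q<p,\\ (N/\log^2N)^{-p/1.5}, & q=p.\end{cases} \tag{1.2}$$

The degrees are $O(n^{2q/p})$ in the first case and $O(n^2/\log n)$ in the second. (The printed statement has $n^{-2q/p}$; their proof shows that the sign is a misprint.) Polynomial approximation with $N$ coefficients achieves only $N^{-p/2}$, so $d(q)$ acts as a reduced dimension.

DJ's proof has four stages. It develops a basis of complex Hermite polynomials and a projection formula from generating functions. It finds the best ridge approximation to each basis element by discrete Fourier analysis. It bounds the resulting conditional binomial probabilities using Hoeffding's inequality and Stirling's formula. Finally, it truncates $f$ twice and balances three errors. We know of no other proof.

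A simple case suggests a shorter route. Suppose that $f$ is a polynomial of degree less than $n$ and that $m\ge n-1$. Take the inner product of the residual $f-R_{n,m}f$ with a ridge polynomial of degree less than $n$ in a variable direction $\alpha$. The result is a trigonometric polynomial in $\alpha$ of degree less than $n$, and it vanishes at the $2n$ multiples of $\pi/n$ in $[0,2\pi)$. It is therefore zero, and this forces the fit to be exact.

For general $f$ the trigonometric polynomial may have high degree, but it has the same zeros. In place of counting them we use Wirtinger's inequality: if $G$ is continuously differentiable and vanishes at both ends of an interval of length $\ell$, then on that interval

$$\int|G|^2\le(\ell/\pi)^2\int|G'|^2 \tag{1.3}$$

[Hardy, Littlewood and Pólya (1952), Section 7.7]. This leads directly to (1.2), and to the rate $N^{-p/1.5}$ with no logarithm when $q=p$.

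*Contents.* Section 2 obtains a basis by rotating a ridge function and expresses smoothness in that basis. Section 3 proves the theorem. Section 4, which the proof does not need, shows that the rates are optimal. Section 5 discusses related work.

We write $\langle f,g\rangle=\int f\bar g\,d\Phi_2$, $(k)_p=k(k-1)\cdots(k-p+1)$, and $\delta^k_l$ for the Kronecker delta. The space of bivariate polynomials of degree at most $m$ is $\mathscr P_m$. Positive constants $C$ and $c$ depend only on $p,q,B_0,B_1,B_2$.

Let $\phi$ be the standard normal density and $h_k=(k!)^{-1/2}\phi^{-1}(-D)^k\phi$. We use the classical facts that $h_k$ is a polynomial of degree $k$ with the parity of $k$, that the $h_k$ are orthonormal with respect to $\phi$, and that the products $h_a(x)h_b(y)$ form an orthonormal basis of $L^2(\Phi_2)$ [Szegö (1939)]. No result of DJ is assumed.

## 2. A basis from rotating ridges

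**2.1. The basis.** Put $\rho_{k,\alpha}(x,y)=h_k(x\cos\alpha+y\sin\alpha)$. Then

$$\langle\rho_{k,\alpha},\rho_{l,\beta}\rangle=\delta_l^k\cos^k(\alpha-\beta). \tag{2.1}$$

Indeed, by symmetry and rotation invariance we may take $l\le k$ and $\alpha=0$. As a polynomial in $x$, $\rho_{l,\beta}$ equals $\cos^l\beta\;h_l(x)$ plus terms of degree less than $l$. Integrating against $h_k(x)\phi(x)$ gives (2.1).

Let $I_k=\{-k,-k+2,\dots,k\}$. By the binomial theorem,

$$\cos^k\alpha=\sum_{\nu\in I_k}b_{k\nu}e^{i\nu\alpha},\qquad b_{k\nu}=2^{-k}\binom{k}{(k+\nu)/2}.$$

For $k\ge0$ and $\nu\in I_k$, define

$$u_{k\nu}=\frac1{2\pi\sqrt{b_{k\nu}}}\int_0^{2\pi}e^{i\nu\alpha}\rho_{k,\alpha}\,d\alpha,\qquad f_{k\nu}=\langle f,u_{k\nu}\rangle .$$

**LEMMA 2.1.** *The $u_{k\nu}$ form an orthonormal basis of $L^2(\Phi_2)$, and $D_\theta u_{k\nu}=i\nu u_{k\nu}$. For every $f\in L^2(\Phi_2)$,*

$$\langle f,\rho_{k,\alpha}\rangle=\sum_{\nu\in I_k}\sqrt{b_{k\nu}}\,f_{k\nu}\,e^{i\nu\alpha}. \tag{2.2}$$

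PROOF. Integrating (2.1) against $e^{i\nu\alpha}$ gives

$$\langle u_{k\nu},\rho_{l,\beta}\rangle=\delta_l^k\sqrt{b_{k\nu}}\,e^{i\nu\beta}.$$

A second integration, against $e^{-i\mu\beta}$, gives orthonormality. The $u_{k\nu}$ with $k\le m$ lie in $\mathscr P_m$, and there are $(m+1)(m+2)/2=\dim\mathscr P_m$ of them, so they span it. Hence the system is complete, and (2.2) follows from the last display. In polar coordinates $\rho_{k,\alpha}=h_k(r\cos(\alpha-\theta))$, so $u_{k\nu}$ is $e^{i\nu\theta}$ times a function of $r$. □

**2.2. Smoothness in terms of coefficients.**

**LEMMA 2.2.** *If $f$ and the indicated derivatives belong to $L^2(\Phi_2)$, then*

$$\sum_{j=0}^p\binom pj\|D_x^jD_y^{p-j}f\|^2=\sum_{k,\nu}(k)_p|f_{k\nu}|^2,\qquad \|D_\theta^qf\|^2=\sum_{k,\nu}|\nu|^{2q}|f_{k\nu}|^2 .$$

For noninteger $q$, the second identity is the definition of $\|D_\theta^qf\|$.

PROOF. We may integrate by parts against a polynomial times the Gaussian density, as one sees by inserting a smooth cutoff and using dominated convergence. Since the density is radial, this gives $\langle D_\theta^qf,u_{k\nu}\rangle=(i\nu)^qf_{k\nu}$, and the second identity follows.

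For the first, let $c_{ab}=\langle f,h_a(x)h_b(y)\rangle$. The relation $-D(h_{a-1}\phi)=\sqrt a\,h_a\phi$ and Parseval's identity give

$$\|D_x^jD_y^{p-j}f\|^2=\sum_{a,b}(a)_j(b)_{p-j}|c_{ab}|^2 .$$

Sum over $j$, using Vandermonde's identity $\sum_j\binom pj(a)_j(b)_{p-j}=(a+b)_p$. Finally, $\sum_{a+b=k}|c_{ab}|^2=\sum_\nu|f_{k\nu}|^2$, since each is the squared norm of the component of $f$ in $\mathscr P_k\ominus\mathscr P_{k-1}$. □

Because $(k+1)^p\le C\{1+(k)_p\}$, it follows that

$$\sum_{k,\nu}\{(k+1)^p+|\nu|^{2q}\}|f_{k\nu}|^2\le C\qquad\text{for all } f\in\tilde{\mathscr A}_{pq}. \tag{2.3}$$

## 3. The residual and the rate of approximation

**THEOREM 3.1.** *Let $p/2\le q\le p$. For all $n,m\ge1$,*

$$\sup_{\tilde{\mathscr A}_{pq}}\|f-R_{n,m}f\|^2\le C\,(m^{-p}+n^{-2q}). \tag{3.1}$$

*In particular, with $N=nm$, the supremum is at most*

(i) *$CN^{-p/d(q)}$, if $m=\lceil n^{2q/p}\rceil$;*

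(ii) *$C(N/\sqrt{\log N})^{-p/1.5}$, if $q=p$, $n\ge3$ and $m=\lceil n^2/\log n\rceil$.*

Part (i) contains the first case of (1.2) and extends it to $q=p$. Part (ii) implies the second case, with the same restriction on the degree as in DJ.

The proof rests on one property of residuals. A function orthogonal to the ridges in our $n$ directions has little energy at angular frequencies well below $n$, until the degree reaches order $n^2$. Put

$$t_{k\nu}=\frac{n^2-\nu^2}{2k+2}.$$

**LEMMA 3.2.** *Fix $k\ge0$. If $g\in L^2(\Phi_2)$ is orthogonal to $\rho_{k,\alpha_j}$ for $j=0,\dots,n-1$, then*

$$\sum_{\nu\in I_k}e^{t_{k\nu}}|g_{k\nu}|^2\le\sum_{\nu\in I_k}|g_{k\nu}|^2 .$$

PROOF. We drop the subscript $k$ from $b$, $t$ and $g$.

(1) The function $G(\alpha)=\langle g,\rho_{k,\alpha}\rangle$ satisfies $G(\alpha+\pi)=(-1)^kG(\alpha)$, so it vanishes at every multiple of $\pi/n$. Applying (1.3) between consecutive multiples and adding, we get $n^2\int_0^{2\pi}|G|^2\le\int_0^{2\pi}|G'|^2$. By (2.2) and Parseval's identity, this says that

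$$\sum_\nu t_\nu b_\nu|g_\nu|^2\le0. \tag{3.2}$$

(2) For $\nu\in I_k$ with $0\le\nu<k$, put $z=(\nu+1)/(k+1)\in(0,1)$. Then

$$\frac{b_{\nu+2}}{b_\nu}=\frac{k-\nu}{k+\nu+2}=\frac{1-z}{1+z}\le e^{-2z}=e^{t_{\nu+2}-t_\nu}.$$

Thus $b_\nu e^{-t_\nu}$ is a positive, nonincreasing function of $|\nu|$. So there is a $\lambda>0$ such that $b_\nu\ge\lambda e^{t_\nu}$ when $|\nu|<n$, and $b_\nu\le\lambda e^{t_\nu}$ when $|\nu|\ge n$. In the first case $t_\nu>0$ and in the second $t_\nu\le0$. In both cases,

$$t_\nu b_\nu\ge\lambda\,t_\nu e^{t_\nu}\ge\lambda\,(e^{t_\nu}-1),$$

where the last step is $e^{-t}\ge1-t$. Substitute this into (3.2). □

PROOF OF THEOREM 3.1. Let $g=f-R_{n,m}f$. Set $w_{k\nu}=1+e^{t_{k\nu}}$ for $k\le m$, and $w_{k\nu}=1$ for $k>m$. Lemma 3.2 applies to $g$ for every $k\le m$, so $\sum w_{k\nu}|g_{k\nu}|^2\le2\|g\|^2$. Since $\|g\|^2=\langle f,g\rangle$, the Cauchy–Schwarz inequality yields

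$$\|g\|^2\le2\sum_{k,\nu}\frac{|f_{k\nu}|^2}{w_{k\nu}}. \tag{3.3}$$

For all $k$ and $\nu$,

$$\frac1{w_{k\nu}}\le\Big(\frac km\Big)^p+\Big(\frac{2|\nu|}n\Big)^{2q}+p!\,\Big(\frac{3(k+1)}{n^2}\Big)^p .$$

Indeed, if $k>m$ or $|\nu|>n/2$, one of the first two terms exceeds 1. Otherwise $t_{k\nu}\ge n^2/(3k+3)$, and $e^t\ge t^p/p!$ gives the third term. Now (2.3) and (3.3) show that $\|g\|^2\le C(m^{-p}+n^{-2q}+n^{-2p})$. As $q\le p$, this is (3.1).

In case (i), the right side of (3.1) is at most $Cn^{-2q}$, and $N\le2n^{1+2q/p}=2n^{2q\,d(q)/p}$. In case (ii), $m\le n^2$, so the right side is at most $Cm^{-p}$, and $N^2=n^2m^2\le m^3\log N$. The stated bounds follow. □

**REMARK 1.** The proof of (3.1) uses only that consecutive points of $\{\alpha_j\}+\pi\mathbb Z$ are at most $\pi/n$ apart, and it does not need $n$ to be an integer. So (3.1) holds for any finite set of directions, with $n$ replaced by $\pi/\delta$, where $\delta$ is the largest gap. In particular, (i) holds for any $n$ directions with gaps $O(1/n)$, with a constant that also depends on the gap bound.

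**REMARK 2.** The logarithm in (1.2) comes from a factor $\sqrt m$ in DJ's Lemma 3.1, which arises when the numerator and denominator of a conditional probability are estimated separately. Here only ratios of neighboring binomial coefficients occur, and no such factor appears.

## 4. Optimality of the rates

The sums (1.1) of degree $m$ form a space of dimension at most $N+1$. No space of that size has a better rate. DJ state this for $q=p$, referring to the theory of $n$-widths [Pinkus (1985)]. The usual dimension count covers every $q$.

**PROPOSITION 4.1.** *Let $B_0,B_1,B_2>0$ and $N\ge1$. If $V$ is a real subspace of $L^2(\Phi_2)$ of dimension at most $N+1$, then some real $f\in\tilde{\mathscr A}_{pq}$ has $\inf_{v\in V}\|f-v\|^2\ge cN^{-p/d(q)}$.*

PROOF. Let $W$ consist of the real functions in the span of the $u_{k\nu}$ with $k\le K$ and $|\nu|\le K^{p/(2q)}$. Since $\bar u_{k\nu}=u_{k,-\nu}$ and $p/(2q)\le1$, we have $\dim W\ge cK^{d(q)}$ for $K\ge1$. Choose $1\le K\le CN^{1/d(q)}$ so that $\dim W>N+1$, and take a unit vector $u\in W$ orthogonal to $V$. Both quantities in Lemma 2.2 are at most $K^p$ for $u$. Hence $f=cK^{-p/2}u$ lies in $\tilde{\mathscr A}_{pq}$ for small $c$, and its distance from $V$ is $cK^{-p/2}$. □

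Thus the rate in Theorem 3.1(i) is exact, including at $q=p$.

## 5. Further and related work

*Relation to DJ.* The theorem, the smoothness classes and the idea of working in a basis adapted to rotations are due to DJ. Our $u_{k\nu}$ is a normalization of their $J_{(k-\nu)/2,\,(k+\nu)/2}$, a complex Hermite polynomial [Itô (1952)]. Formula (2.1) is in their Section 2.2, formula (2.2) is equivalent to their Lemma 4.1, and Lemma 2.2 restates their (5.1) and (5.2). Defining the basis by a Fourier integral makes the derivation of these facts short.

The new step is Lemma 3.2. It replaces their exact solution of the least-squares problem (their Lemma 6.2) and their probability estimate (their Lemma 3.1). Their method does give exact errors for individual basis elements, which ours does not. Their results on kernel smoothing are independent of (1.2) and are not treated here.

*Tomography and sampling.* Regarding the moments of a projection as trigonometric polynomials in the direction is a standard device. See Logan and Shepp (1975), Davison and Grünbaum (1981), who allow arbitrary directions, and Oskolkov (1997), who relates ridge approximation on the disc to quadrature formulas. Logan (1975) showed that a function on the disc with $n$ vanishing projections has little energy at low Fourier frequencies, and Lemma 3.2 is in the same spirit. The use of Wirtinger's inequality between neighboring nodes under a maximal gap condition is familiar from irregular sampling [Gröchenig (1992)]. We have not seen it applied to the present problem.

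*Higher dimensions.* Zhao and Atkeson (1991) studied angular smoothness in higher dimensions through a continuous version of projection pursuit. Bortolotto, Ganacim and Oliveira (2026) average ridge functions over rotations, as in the case $\nu=0$ of Section 2, to obtain lower bounds for radial functions under Gaussian measure. Since our argument does not rely on equal spacing, it may extend to higher dimensions. That would require a higher-order substitute for (1.3) on the sphere, and we do not pursue it.
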